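\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\Zt}{\tilde Z}
\newcommand{\Wt}{\tilde W}
\newcommand{\Obs}{\mathcal O}

\title{Proxies Without Exclusion:\\ Continuity Identifies Causal Effects from Long Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal causal inference rests on exclusion restrictions: one proxy of the hidden confounder must not affect the outcome, and the other must not affect the treatment. This is hard to believe when the proxies are whole records, such as clinical notes and waveforms. We show that long records can make exclusion unnecessary. Every coordinate may affect both treatment and outcome, provided the effects are continuous in the record. The reason is that evidence spread thinly over a record is a \emph{discontinuous} function of it. An arbitrarily small edit then moves the posterior of the confounder and barely moves any direct effect. We use this to identify the effect conditional on the entire record, with nonparametric mechanisms, continuous confounders and unknown measurement laws. For Gaussian factor models and token sequences no bridge function is needed, and our conditions are sharp when the confounder is Gaussian or the tokens are logistic. For example, tokens with square-summable logistic loadings $\lambda_j$ never reveal a scalar confounder, yet they identify the effect of every continuous mechanism exactly when $\sum_j|\lambda_j|=\infty$. For finite Gaussian records of known covariance and a partially linear outcome, we construct label-free proxies that attain the minimax error, up to a second-order regression term.
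\end{abstract}

\section{Introduction}\label{sec:intro}

Two proxies $Z$ and $W$ of a hidden confounder can identify a treatment effect if they are informative and if each is excluded from one causal mechanism \citep{miao2018,cui2024}. The proxy $Z$ must have no direct effect on the outcome, and $W$ none on the treatment. \citet{hong2026} showed how to learn informative proxies from two high-dimensional records by extracting, without labels, what the records share. Their method assumes exclusion for each record as a whole. They argue that learning cannot supply this assumption, and they leave open how to obtain valid proxies from records.

The assumption becomes less credible as the records grow. A note describes conditions that affect survival, and an electrocardiogram is taken so that a physician can act on it. If every part of both records may influence both treatment and outcome, there is no valid subset to select. Adjusting for the records is no remedy unless they determine the confounder.

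We show that the size of the records also offers a way out. Suppose the log-odds of token $j$ depend on a scalar confounder $L$ with slope $\lambda_j$. The evidence about $L$ is then a centered sum of the tokens with weights $\lambda_j$. If $\sum_j\lambda_j^2<\infty$, the evidence is finite and $L$ stays hidden. If also $\sum_j|\lambda_j|=\infty$, we can fix any finite number of tokens and still push the evidence anywhere with the others. Thus there are almost identical records with very different posteriors. A mechanism that depends continuously on the record treats such records alike, so a difference in their outcomes must come from the confounder. This is the variation that an excluded proxy is meant to provide. Table~\ref{tab:regimes} shows the resulting regimes.

\begin{table}[t]
\centering\small
\caption{Binary tokens with $P(Z_j=1\mid L)=\expit(b_j+\lambda_jL)$, where $L$, $b_j$ and $\lambda_j$ are bounded and every token may affect treatment and outcome. ``Yes'' means for every continuous mechanism. The first two rows follow from Theorem~\ref{thm:tokens}. The last is the classical case in which the record determines $L$.}
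\label{tab:regimes}
\medskip
\begin{tabular}{@{}lccc@{}}
\toprule
Loadings & $L$ recoverable & Adjustment unbiased & Effect identified\\
\midrule
$\sum|\lambda_j|<\infty$ & no & no & no\\
$\sum|\lambda_j|=\infty,\ \sum\lambda_j^2<\infty$ & no & no & \textbf{yes}\\
$\sum\lambda_j^2=\infty$ & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

The difficulty is that the posterior is not observed, since the laws of the records given the confounder are unknown. We overcome it in three steps.
\begin{itemize}
\item \textbf{Continuity in place of exclusion.} We define \emph{roughness}, a property of the unlabeled records alone. For rough records, the data determine the regressions of a family of studies in which exclusion holds exactly. Bridge functions then identify the effect conditional on the entire record (Theorem~\ref{thm:freeze}).
\item \textbf{Exact thresholds, without bridges.} In the linear factor model with Gaussian noise, the effect is identified when no combination of the canonical variates is continuous (Theorem~\ref{thm:gauss}). For conditionally independent tokens, one record suffices and the confounder may be infinite-dimensional (Theorem~\ref{thm:tokens}). Both theorems have converses.
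\item \textbf{Optimal proxies for finite records.} In a partially linear model, the minimax error is governed by the cheapest edit that moves a canonical variate by one unit. The edit is found by convex optimization without labels, and it defines the proxies (Theorem~\ref{thm:rate}).
\end{itemize}

\section{Related work}\label{sec:related}

\textbf{Invalid proxies.} The relaxations of exclusion that we know in proximal inference keep some proxies valid. \citet{yu2025} need a valid outcome-side proxy and a lower bound on the number of valid treatment-side proxies. \citet{rakshit2025} use majority rules in linear models. \citet{jung2026} needs a block of the record that does not affect treatment. \citet{deaner2023} lets two of three proxies act on both treatment and outcome, and excludes the third. We assume no valid coordinate or block. For instruments, \citet{kolesar2015} allow all to be invalid in a linear model when direct effects are uncorrelated with first-stage effects.

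\textbf{Many measurements of one confounder.} The contrast between dense confounding and concentrated direct effects underlies spectral deconfounding \citep{cevid2020,guo2022,wangshah2025}. Those results concern parametric outcome models and let the total signal grow with the dimension. Substitute confounders \citep{wangblei2019} and tail-measurable latent traits \citep{ellis1997} rely on the record determining the latent variable. Our identification results are exact and nonparametric in the mechanism, and they hold when the total signal is finite.

\textbf{Continuity and small edits.} Comparing a jump with a continuous response is the idea of regression discontinuity \citep{hahn2001}. \citet{caetano2015} detects confounding from a jump in the law of the confounder at a bunching point, and this is the closest ancestor of Theorem~\ref{thm:freeze}. Here the jumps occur at every record and arise from its dimension. Differences in roughness also govern spatial confounding \citep{huang2026}. That many weak features can be predictive and yet reversible by an imperceptible edit is known from adversarial examples \citep{goodfellow2015,tsipras2019,ilyas2019}. We use such features as negative controls. The trade-off in Theorem~\ref{thm:rate} follows the modulus method of \citet{donoho1994}, which \citet{armstrong2021} apply to approximately valid moment conditions.

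\section{Problem setup}\label{sec:setup}

A unit has a hidden confounder $L$ with law $\nu$, a pre-treatment record $M=(Z,W)$, a treatment $A\in\{0,1\}$ and bounded potential outcomes, with $Y=Y(A)$. All spaces are Polish, and measured covariates are conditioned on throughout. As in \citet{hong2026}, $L$ includes everything the two records share, so $Z\perp W\mid L$. We assume $Y(a)\perp A\mid L,M$ and call
\[
\pi_a(l,m)=P(A=a\mid L=l,M=m)>0,\qquad \mu_a(l,m)=\E[Y(a)\mid L=l,M=m]
\]
the \emph{mechanism}. The target is $\tau(m)=\E[Y(1)-Y(0)\mid M=m]$, whose mean is the average effect. The observed law, that of $(M,A,Y)$, determines
\begin{equation}\label{eq:obs}
\E[\theta(L,M)\mid M]\qquad\text{for }\theta\in\Obs=\{1,\ \pi_0,\ \pi_1,\ \pi_0\mu_0,\ \pi_1\mu_1\}.
\end{equation}
We call $\tau$ \emph{identified} at a model, within a class, if every model of the class with the same observed law has the same $\tau(M)$ almost surely. A competing model may have a different confounder and different measurement laws.

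\textbf{Continuity.} Exclusion would require that $\pi_a$ not depend on $w$ and $\mu_a$ not depend on $z$. We replace it by
\begin{description}
\item[(Cont)] $\pi_a$ and $\mu_a$ are bounded and continuous.
\end{description}
Token sequences carry the product topology. Then $\expit(l+\sum_j\gamma_jz_j)$ is continuous whenever $\sum_j|\gamma_j|<\infty$, even if no $\gamma_j$ is zero. So is any rule that reads tokens adaptively and always stops. For waveforms under the uniform norm, peak heights, window averages and neural networks applied to them are continuous.

\textbf{Rough records.} The \emph{content} of $Z$ is the probability measure $S_Z(z)=P(W\in\cdot\mid Z=z)$. The nonlinear canonical functions of \citet{hong2026} are linear functionals of it. Give probability measures the weak topology, and let
\[
\mathcal C_Z(z_0)=\{s:\ (z_0,s)\text{ lies in the support of the law of }(Z,S_Z(Z))\}
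\]
be the set of contents that occur arbitrarily near $z_0$. We call $Z$ \emph{rough} if, for a dense set of $z_0$ in $\supp P_Z$, the content $S_Z(Z)$ lies almost surely in the linear span of $\mathcal C_Z(z_0)$. The definition for $W$ is symmetric. Roughness involves only the law of $M$.

\section{Method: edit proxies}\label{sec:method}

For finite records we ask how small an edit of the record can move its content. Let $Z$ and $W$ be finite-dimensional, each with a norm $\lVert\cdot\rVert$ in which direct effects are $1$-Lipschitz. Let $M\sim N(0,\Sigma)$, with $\Sigma\succ0$ known from an unlabeled pool. Write $\rho_1,\dots,\rho_k$ for the nonzero canonical correlations and $C_Z=\Theta_Z^\top Z$, $C_W=\Theta_W^\top W$ for the canonical variates, each with covariance $I_k$. The labeled sample has $n$ independent units.

\textbf{The cheapest edit.} For $i\le k$, let $v_{Z,i}$ solve the convex problem
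\begin{equation}\label{eq:edit}
\min\Big\{\lVert v\rVert+\big(v^\top\Sigma_{ZZ}^{-1}v/n\big)^{1/2}\ :\ \Theta_Z^\top v=e_i\Big\},
\end{equation}
where $e_i$ is the $i$-th unit vector. The first term measures bias and the second measures noise. Let $\omega_Z$ be the largest of the $k$ minima, define $v_{W,i}$ and $\omega_W$ likewise, and put $\omega=\omega_Z+\omega_W$.

\textbf{Proxies and estimator.} The proxies are the scores of the record along these edits,
\begin{equation}\label{eq:proxies}
\Zt_i=v_{Z,i}^\top(\Sigma^{-1}M)_Z,\qquad \Wt_i=v_{W,i}^\top(\Sigma^{-1}M)_W .
\end{equation}
Let $\hat r_A$ and $\hat r_Y$ be the residuals of $A$ and $Y$ from regressions on $M$ fitted on independent data. With $K=\operatorname{diag}(\rho_i/(1-\rho_i^2))$ and $\hat\E$ the sample mean, set
\begin{equation}\label{eq:est}
\hat\tau=\frac{\hat\E[\hat r_A\hat r_Y]-\hat\E[A\Wt]^\top K^{-1}\hat\E[Y\Zt]}{\hat\E[\hat r_A^2]-\hat\E[A\Wt]^\top K^{-1}\hat\E[A\Zt]} .
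\end{equation}
The residuals remove the confounding that passes through the record. The subtracted terms remove what is left of $L$.

\begin{algorithm}[t]
\caption{Estimation with edit proxies}
\begin{algorithmic}[1]
\STATE \textbf{Without labels:} compute the canonical analysis of $(Z,W)$.
\STATE Solve \eqref{eq:edit} for each record and each $i\le k$, and form the proxies \eqref{eq:proxies}.
\STATE \textbf{With labels:} regress $A$ and $Y$ on the whole record in one sample.
\STATE Evaluate \eqref{eq:est} on an independent sample of size $n$.
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}

Theorem~\ref{thm:freeze} gives the general principle. Theorems~\ref{thm:gauss} and~\ref{thm:tokens} treat waveforms and tokens, and Theorem~\ref{thm:rate} treats finite records. Appendix~\ref{app:proofs} contains all proofs.

\subsection{Continuity restores exclusion}

Let $Q_Z$ and $Q_W$ be the Markov kernels from $L$ to the two records. We use the following form of completeness, together with mild regularity.
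\begin{description}
\item[(Reg)] $Q_Z(l,dz)=u(l,z)P_Z(dz)$ and $Q_W(l,dw)=v(l,w)P_W(dw)$ for measurable $u,v$, where each $u(\cdot,z)$ and $v(\cdot,w)$ is bounded and continuous. Each kernel is injective on finite signed measures. A sequence of probability measures is tight whenever its image under either kernel converges weakly.
\end{description}
The last requirement is automatic on a compact confounder space. On a finite one, with all states of positive probability, (Reg) is the usual rank condition.

The study \emph{frozen at $m_0$} draws $(L,M)$ as before but evaluates the mechanism at $(L,m_0)$. Both records are excluded in it by construction. We say that a model \emph{has bridges} if the following holds for $a=0,1$ and a dense set of $m_0$ in $\supp P_Z\times\supp P_W$. For every $b$ in some class of bounded functions that determines finite signed measures, there is an integrable $h$ with
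\begin{equation}\label{eq:bridge}
\E[h(W)\mid L]=\mu_a(L,m_0)\,\E[b(W)\mid L].
\end{equation}
This is the standard outcome bridge equation for the outcome $Yb(W)$ in the frozen study.

\begin{theorem}[Identification from rough records]\label{thm:freeze}
Consider the class of models satisfying (Cont) and (Reg), and suppose both records are rough.
\begin{enumerate}
\item[(a)] For every $m_0\in\supp P_Z\times\supp P_W$ and $\theta\in\Obs$, the observed law determines the frozen regression $\E[\theta(L,m_0)\mid M]$.
\item[(b)] $\tau$ is identified at every model that has bridges. Every model with a finite confounder space has them.
\end{enumerate}
\end{theorem}

Dependence within each record is unrestricted, and competing models need not have bridges. The proof approaches $z_0$ along records with a prescribed limiting content. Content is observable, so the same sequence of records works in every model that fits the data.

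\subsection{Waveforms and tokens have exact thresholds}

\textbf{Gaussian factor models.} Let $Z=\Lambda_ZL+\varepsilon_Z$ and $W=\Lambda_WL+\varepsilon_W$ take values in separable Banach spaces, with $L,\varepsilon_Z,\varepsilon_W$ independent. The confounder $L\in\R^k$ is centered with finite nonsingular covariance, and its law is otherwise arbitrary. The noises are centered Gaussian with full support and arbitrary covariances. Each $\Lambda$ maps injectively into the Cameron--Martin space of its noise, so the signal is finite. The dimension $k$, the law of $L$, the loadings and the covariances are all unknown.

The record $Z$ has a linear sufficient statistic $T_Z\in\R^k$, equal to $\Lambda_Z^\top(\Var\varepsilon_Z)^{-1}Z$ in finite dimensions. Its coordinates span the canonical variates. In infinite dimensions it is measurable but need not be continuous.
\begin{description}
\item[(Disc)] For no $b\ne0$ is $b^\top T_Z$ almost surely a continuous linear functional of $Z$, and the same holds for $W$.
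\end{description}

\begin{theorem}[The threshold for Gaussian records]\label{thm:gauss}
Consider the class of Gaussian factor models satisfying (Cont). Condition (Disc) depends only on the law of $M$.
\begin{enumerate}
\item[(a)] If (Disc) holds, both records are rough and $\tau$ is identified. No bridge is needed.
\item[(b)] If $L$ is Gaussian and (Disc) fails, there are two models with this law of $M$ and the same observed law such that $\tau\equiv0$ in one and $\tau>0$ in the other.
\end{enumerate}
\end{theorem}

For example, let $dZ_t=\lambda(t)^\top L\,dt+dB_t$ on $[0,1]$, with $B$ a Brownian motion, $\lambda\in L^2$ and the uniform norm. Then $T_Z=\int\lambda\,dZ$. The continuous linear functionals are $\int Z\,d\eta=\int\eta([t,1])\,dZ_t$ for finite signed measures $\eta$. So (Disc) asks that no nontrivial combination of the coordinates of $\lambda$ have a version of bounded variation.

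\textbf{Token models.} Let $Z=(Z_1,Z_2,\dots)$ consist of tokens from a finite alphabet that are independent given $L$, with unknown laws $p_j(\cdot\mid L)$ and marginals $p_j$. Assume finite signal, $\sum_j\lVert p_j(\cdot\mid L)-p_j\rVert_1^2\le C$ almost surely for some constant $C$. The confounder is arbitrary. The second record is arbitrary subject to $Z\perp W\mid L$, and it may be absent. The mechanism is bounded and measurable, and it need only be continuous in $z$ for each $(l,w)$.

A \emph{weighting} $c=(c_j)$ is a family of functions on the alphabet, all but finitely many zero, with $\E c_j(Z_j)=0$. Put
\[
\lVert c\rVert=\max_{j,x}|c_j(x)|,\qquad \phi_c(L)=\E\Big[\sum_jc_j(Z_j)\Bigm|L\Big].
\]
A function $\phi(L)$ is \emph{diffuse} if it is the $L^\infty$ limit of $\phi_{c^n}(L)$ for weightings with $\lVert c^n\rVert\to0$. In words, it can be estimated with vanishing bias while giving vanishing weight to each token. The variance of these estimates need not vanish.
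\begin{description}
\item[(Gen)] Countably many diffuse functions generate $\sigma(L)$, up to null sets.
\end{description}

\begin{theorem}[The threshold for token records]\label{thm:tokens}
\leavevmode
\begin{enumerate}
\item[(a)] Within the class of token models satisfying (Gen), $\tau$ is identified. The law of $(L,M)$ and the mechanism are also identified, up to relabeling $L$.
\item[(b)] Let the tokens be binary with $P(Z_j=1\mid L)=\expit(b_j+\lambda_j^\top L)$, where $L\in\R^k$ and $(b_j)$ are bounded and $\sum_j|\lambda_j|^2<\infty$. Let $L_0$ be the orthogonal projection of $L$ onto $\mathcal D^\perp$, where
\[
\mathcal D=\Big\{d\in\R^k:\ \sum_j|\lambda_j^\top d|<\infty\Big\}.
\]
If $L$ is almost surely a function of $L_0$, then (Gen) holds. Otherwise, with $W$ absent, two mechanisms continuous in $z$ give the same observed law and different average effects, even though the law of $(L,Z)$ is the same.
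\end{enumerate}
\end{theorem}

For a nonconstant scalar confounder, the condition in (b) is $\sum_j|\lambda_j|=\infty$. For finitely many states, coded as unit vectors, it is $\sum_j|p_j(1\mid l)-p_j(1\mid l')|=\infty$ for all $l\ne l'$. Throughout (b), the conditional laws of $Z$ are mutually absolutely continuous by Kakutani's theorem \citep{kakutani1948}. The tokens therefore never rule out a value of $L$, and adjusting for all of them can be biased (Lemma~\ref{lem:twin}).

\subsection{The cheapest edit sets the minimax error}

Return to Section~\ref{sec:method}, and suppose $\rho_i\in[c_0,1-c_0]$ for some $c_0>0$. Let $\mathcal P$ contain the following models. The vector $(L,M)$ is centered Gaussian with $L\in\R^k$, $M\sim N(0,\Sigma)$ and $Z\perp W\mid L$. We scale $L$ so that $\Var(L\mid M)=I$. The treatment is real-valued, possibly binary, and
\[
Y=\tau A+\beta^\top L+\gamma(M)+e,\qquad \E[e\mid A,L,M]=0 .
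\]
The functions $\E[A\mid L=l,M=m]$ and $\gamma(m)$ are $1$-Lipschitz in each record and otherwise arbitrary. Finally, $|\tau|$, $|\beta|$, $\E|L|^2$, $\E A^4$ and $\E Y^4$ are at most $C_0$, and $\E\Var(A\mid L,M)\ge1/C_0$.

\begin{theorem}[Minimax error for finite records]\label{thm:rate}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose the two fitted regressions have $L^2$ error at most $\delta$ and fourth moments at most $C_1$. Truncate $\hat\tau$ to $[-C_0,C_0]$. For every $\eta>0$ and every model in $\mathcal P$, with probability at least $1-\eta$,
\[
|\hat\tau-\tau|\le C(\omega+\delta^2),\qquad C=C(k,c_0,C_0,C_1,\eta).
\]
\item[(b)] Let $C_0$ be large enough in terms of $(k,c_0)$. For every estimator based on $n$ labeled units, there is a jointly Gaussian model in $\mathcal P$ under which its error is at least $c\min(1,\omega)$ with probability at least $1/3$, where $c=c(c_0)>0$.
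\end{enumerate}
\end{theorem}

The constants do not depend on the dimensions or the norms, and they depend on $\Sigma$ only through $(k,c_0)$. The unlabeled records thus determine the price of dropping exclusion before any outcome is seen.

\textbf{An example.} Take $k=1$, a confounder of unit variance, white noise and the maximum norm. Let both records have $p$ loadings $|\lambda_j|\asymp j^{-\alpha}$, with $1/2<\alpha<1$. The problem \eqref{eq:edit} is then, up to constants, that of minimizing $\lVert v\rVert_\infty+\lVert v\rVert_2/\sqrt n$ subject to $\lambda^\top v=1$. Put $J=\min(n,p)$. Splitting the sum at $J$ gives $\lambda^\top v\lesssim J^{1-\alpha}(\lVert v\rVert_\infty+\lVert v\rVert_2/\sqrt n)$, and $v_j\propto\operatorname{sign}(\lambda_j)1\{j\le J\}$ attains this order. Hence
\[
\omega\asymp\min(n,p)^{-(1-\alpha)} .
\]
In the jointly Gaussian models, both regressions are combinations of $(1,C_Z,C_W,M)$ with bounded $\ell_1$ norm. Least squares over an $\ell_1$ ball then gives $\delta^2=O_P(\sqrt{\log(2p)/n})$ \citep{greenshtein2004}. So $\omega$ is the minimax rate over these models when $p$ grows at most polynomially in $n$. The optimal edit is flat. The edit $v=\Sigma_{ZZ}\Theta_Z$ given by canonical analysis minimizes only the noise term, and its maximum norm does not tend to zero.

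\section{Discussion}\label{sec:discussion}

Exclusion is usually a claim that an arrow is missing. For long records it can follow from a difference in regularity. The evidence about the confounder may accumulate over more detail than any continuous mechanism responds to. Whether it does is a property of the measurements, and for two records it can be read from the same shared content that contrastive learning extracts.

\textbf{Limitations.} Continuity is a substantive assumption, and the analyst must choose the topology or norm. It fails if treatment is assigned by an algorithm that computes the diffuse evidence itself. It is also not implied by classical exclusion, which lets $Z$ affect treatment discontinuously. We retain $Z\perp W\mid L$. Theorems~\ref{thm:gauss} and~\ref{thm:tokens} concern infinite records and use rare events, so they imply no rate. Theorem~\ref{thm:rate} gives rates only for a partially linear outcome and Gaussian records of known covariance, and its lower bound uses a continuous treatment. We report no experiments.

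\appendix
\section{Proofs}\label{app:proofs}

\subsection{Conventions and elementary facts}

Primes mark a second model. When we compare $\theta\in\Obs$ across models, $\theta'$ is the corresponding function of the second mechanism. We use the fact that a finite signed measure on $\R^k$ is determined by its Laplace transform when that transform converges absolutely everywhere.

\begin{lemma}[From frozen studies to the real one]\label{lem:diag}
Let two models satisfy (Cont) and have the same law of $M$. Suppose $\E[\mu_a(L,m_0)\mid M]=\E'[\mu'_a(L',m_0)\mid M]$ almost surely, for $a=0,1$ and a dense set of $m_0$ in $\supp P_Z\times\supp P_W$. Then $\tau(M)=\tau'(M)$ almost surely.
\end{lemma}
\begin{proof}
Fix regular posteriors and a countable dense set of such $m_0$. For $m$ outside one null set, $\int\mu_a(l,m_0)\nu(dl\mid m)=\int\mu_a'(l,m_0)\nu'(dl\mid m)$ on that countable set. Both sides are continuous in $m_0$ by dominated convergence. They therefore agree on $\supp P_Z\times\supp P_W$, and we may take $m_0=m$.
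\end{proof}

\begin{lemma}[A null effect and its twin]\label{lem:twin}
Let $R\in(0,1)$ and $N$ be defined jointly with $M$. In the first model, $A$ and $Y(0)=Y(1)$ are conditionally independent Bernoulli variables with mean $R$. In the second, $A,Y(0),Y(1)$ are conditionally independent Bernoulli variables with
\[
\pi_1=\E[R\mid N,M],\qquad \mu_1=\E[R^2\mid N,M]/\pi_1,\qquad \mu_0=\E[R(1-R)\mid N,M]/\pi_0 .
\]
The two observed laws coincide. The first model has no effect, while in the second
\[
\mu_1-\mu_0=\Var(R\mid N,M)/(\pi_0\pi_1).
\]
For constant $N$, this is the bias of adjusting for $M$ in the first model.
\end{lemma}
\begin{proof}
Given $(N,M)$, the means of $A$, $AY$ and $(1-A)Y$ are those of $R$, $R^2$ and $R(1-R)$ in both models. They determine the conditional law of $(A,Y)$. With $q=\E[R^2\mid N,M]$, we have $q/\pi_1-(\pi_1-q)/\pi_0=(q-\pi_1^2)/(\pi_0\pi_1)$.
\end{proof}

\subsection{Theorem 1. Identification from rough records}

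\begin{proof}
(a) Take two models with the same observed law. Let $\theta,\theta'$ be any bounded continuous functions with $\E[\theta(L,M)\mid M]=\E'[\theta'(L',M)\mid M]$. After multiplication by the density of $M$ with respect to $P_Z\otimes P_W$, this equality is equivalent to
\begin{equation}\label{eq:same}
\int\theta(l,z,w)\,v(l,w)\,\nu_z(dl)=\int\theta'(l,z,w)\,v'(l,w)\,\nu'_z(dl)\qquad P_Z\otimes P_W\text{-a.e.},
\end{equation}
where $\nu_z(dl)=u(l,z)\nu(dl)$. We claim that \eqref{eq:same} remains true when the argument $z$ of $\theta$ and $\theta'$ is replaced by any $z_0\in\supp P_Z$.

\emph{Convergence of posteriors.} By Scheff\'e's lemma, $l\mapsto Q_W(l,\cdot)$ is continuous in total variation. Hence $\sigma\mapsto\sigma Q_W$ is weakly continuous on probability measures. Suppose $\sigma_nQ_W\to s$. By (Reg), $(\sigma_n)$ is tight, and every limit point solves $\sigma Q_W=s$. Injectivity makes the solution $\sigma_s$ unique, so $\sigma_n\to\sigma_s$. The same holds in the second model.

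\emph{Freezing one record.} By Fubini's theorem, for almost every $w$ there is a set of $z$ of full measure on which \eqref{eq:same} holds and $\nu_zQ_W=S_Z(z)=\nu_z'Q_W'$. Fix such a $w$. Let $z_0$ belong to the dense set in the definition of roughness, and let $s\in\mathcal C_Z(z_0)$. Every neighborhood of $(z_0,s)$ has positive probability. We can therefore choose $z_n\to z_0$ in the set of full measure with $S_Z(z_n)\to s$. Then $\nu_{z_n}\otimes\delta_{z_n}\to\sigma_s\otimes\delta_{z_0}$ weakly, and likewise with primes. The integrands in \eqref{eq:same} are bounded and continuous in $(l,z)$, so
\begin{equation}\label{eq:limit}
\int\theta(l,z_0,w)\,v(l,w)\,\sigma_s(dl)=\int\theta'(l,z_0,w)\,v'(l,w)\,\sigma'_s(dl).
\end{equation}
For almost every $z$, roughness gives a finite combination $S_Z(z)=\sum_ic_is_i$ with $s_i\in\mathcal C_Z(z_0)$. Injectivity gives $\nu_z=\sum_ic_i\sigma_{s_i}$ and $\nu'_z=\sum_ic_i\sigma'_{s_i}$, with the same coefficients. Summing \eqref{eq:limit} proves the claim for this $z_0$. Dominated convergence extends it to all $z_0\in\supp P_Z$.

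\emph{Freezing both.} By \eqref{eq:obs}, the claim applies to each $\theta\in\Obs$. The functions $\theta(l,z_0,w)$ and $\theta'(l,z_0,w)$ are again bounded and continuous. Applying the claim to them, with the roles of the records exchanged, proves (a).

(b) Let the first model have bridges, and fix $(a,m_0,b,h)$ as in \eqref{eq:bridge}. For every bounded $g$, conditional independence gives
\[
\E\big[\pi_a(L,m_0)\{\mu_a(L,m_0)b(W)-h(W)\}\,g(Z)\big]=0 .
\]
By (a), the same expectation vanishes in the second model. So $Q'_Z$ annihilates the finite signed measure
\[
\pi'_a(l,m_0)\big\{\mu'_a(l,m_0)\,(Q'_Wb)(l)-(Q'_Wh)(l)\big\}\,\nu'(dl).
\]
By injectivity and $\pi'_a>0$, the same $h$ solves \eqref{eq:bridge} in the second model. Thus $\E[\mu_a(L,m_0)b(W)g(Z)]$ equals $\E[h(W)g(Z)]$ in both models. As $b$ and $g$ vary, these expectations determine $\E[\mu_a(L,m_0)\mid M]$, and Lemma~\ref{lem:diag} applies.

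On a finite confounder space, injectivity of $Q_W$ on signed measures makes $h\mapsto Q_Wh$ onto. Then \eqref{eq:bridge} always has a solution.
\end{proof}

\subsection{Theorem 2. The threshold for Gaussian records}

We use three facts about a centered Gaussian vector $\varepsilon$ with law $\Gamma$ on a separable Banach space \citep[Chapters 2 and 3]{bogachev1998}.
\begin{enumerate}
\item[(i)] For each $h$ in the Cameron--Martin space, there is $\hat h$ in the $L^2(\Gamma)$-closure of the continuous linear functionals such that $\ell(h)=\E[\ell(\varepsilon)\hat h(\varepsilon)]$ for every such functional $\ell$.
\item[(ii)] The translate of $\Gamma$ by $h$ is equivalent to $\Gamma$ exactly when $h$ lies in that space. Its density is then $\exp(\hat h-\E\hat h(\varepsilon)^2/2)$.
\item[(iii)] The support of $\Gamma$ is a closed linear subspace.
\end{enumerate}
Let $\Gamma_Z$ be the law of $\varepsilon_Z$, let $h_i=\Lambda_Ze_i$, and put $T_Z=(\hat h_i(Z))_{i\le k}$. Let $J_Z\succ0$ be the covariance of $(\hat h_i(\varepsilon_Z))_{i\le k}$. Given $L=l$, the record $Z$ has density $\exp(l^\top T_Z-l^\top J_Zl/2)$ with respect to $\Gamma_Z$, and $T_Z\sim N(J_Zl,J_Z)$. The notation for $W$ is the same.

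\begin{proof}
\emph{The span of $T_Z$ is observable.} Let $\mathcal H$ be the $L^2$-closure of the variables $\ell(Z)$. If $\ell_n\to\hat h_j$ in $L^2(\Gamma_Z)$, then each $\ell_n(h_i)$ converges by (i). So $\ell_n(Z)=\sum_iL_i\ell_n(h_i)+\ell_n(\varepsilon_Z)$ converges in $L^2$, and its limit is $\hat h_j(Z)$ because $P_Z\ll\Gamma_Z$. Hence $T_Z=J_ZL+(\hat h_i(\varepsilon_Z))_i$, and its coordinates are linearly independent elements of $\mathcal H$.

The functionals with $\ell\circ\Lambda_Z=0$ have codimension $k$. They are exactly those for which $\ell(Z)$ is uncorrelated with every continuous linear functional of $W$. For them, $\ell(Z)$ is orthogonal to $T_Z$ by (i). So the coordinates of $T_Z$ span the orthogonal complement of these variables in $\mathcal H$. The law of $M$ therefore determines $k$, this span, and whether (Disc) holds.

(a) \emph{Regularity.} The density $\exp(l^\top T_Z-l^\top J_Zl/2)$ is bounded and continuous in $l$, and $P_Z$ is equivalent to $\Gamma_Z$. By the Hahn--Banach theorem, $\Lambda_Z$ has a continuous linear left inverse. It maps $Z$ to $L$ plus independent Gaussian noise. Gaussian convolution is injective on signed measures, and tightness of the convolutions implies tightness of the original measures. So (Reg) holds.

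\emph{Roughness.} Under $\Gamma_Z$, the pair $(Z,T_Z)$ is centered Gaussian. If its support were a proper subspace, some nonzero $(\ell,b)$ would satisfy $\ell(Z)+b^\top T_Z=0$ almost surely. Full support of $\Gamma_Z$ forces $b\ne0$, contradicting (Disc). So $(Z,T_Z)$ has full support, also under $P_Z$. The posterior of $L$ given $Z$, and hence $S_Z(Z)$, is a continuous function of $T_Z$. Every value of this function lies in every $\mathcal C_Z(z_0)$. Thus $Z$ is rough, and so is $W$.

\emph{A functional equation.} Take a second model with the same observed law. After a linear change of $L'$, we have $T'_Z=T_Z$ and $T'_W=VT_W$ for an invertible matrix $V$. Fix $m_0$, abbreviate $\theta(l,m_0)$ to $\theta(l)$, and define
\[
\rho(dl)=e^{-l^\top(J_Z+J_W)l/2}\nu(dl),\qquad G_\theta(s)=\int\theta(l)e^{s^\top l}\rho(dl),\qquad F_\theta=G_\theta/G_1 .
\]
These functions are finite and smooth, and $\E[\theta(L)\mid M]=F_\theta(T_Z+T_W)$. The law of $(T_Z,T_W)$, weighted by $\theta(L)$, has density $G_\theta(s+t)$ with respect to $N(0,J_Z)\otimes N(0,J_W)$. By Theorem~\ref{thm:freeze}(a), this weighted law is the same in both models for $\theta\in\Obs$. Hence, for all $s,t\in\R^k$,
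\begin{equation}\label{eq:functional}
G_\theta(s+t)=\kappa\,e^{s^\top Ds/2+t^\top D_1t/2}\,G'_\theta(s+Vt),
\end{equation}
where $\kappa>0$ and the symmetric matrices $D,D_1$ do not depend on $\theta$.

The case $V\neq I$ can occur. It is the Gaussian ambiguity of errors-in-variables models \citep{reiersol1950}. We show that it involves only directions on which the frozen mechanism does not depend.

\emph{Splitting off the ambiguous directions.} Let $\mathcal E=\operatorname{range}(V-I)$. Dividing \eqref{eq:functional} by its case $\theta=1$ gives $F_\theta(s+t)=F'_\theta(s+Vt)$. So $F_\theta=F'_\theta$, and this function is invariant under translation by $\mathcal E$.

Let $H$ and $H'$ be the Hessians of $\log G_1$ and $\log G'_1$. They are positive definite because the confounders have nonsingular covariance. Take logarithms in \eqref{eq:functional} with $\theta=1$. Second derivatives at $t=0$ give $H(s)=D+H'(s)$ and $H(s)=H'(s)V$. Therefore
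\[
H'(s)(V-I)=D\qquad\text{for every }s .
\]
Let $\mathcal E_0$ be the orthogonal complement of $\mathcal E$ for the inner product $H'(0)$. For $x\in\mathcal E_0$, the case $s=0$ gives $x^\top D=0$. It follows that $x^\top H'(s)y=0$ for all $s$ and all $y\in\mathcal E$. So $G'_1(x+y)=G'_1(x)G'_1(y)/G'_1(0)$. Combining this with the invariance of $F'_\theta$ and with \eqref{eq:functional} at $t=0$, we get
\[
G'_\theta(x+y)=G'_\theta(x)\,\frac{G'_1(y)}{G'_1(0)},\qquad G_\theta(x+y)=\kappa\,G'_\theta(x)\,\frac{G_1(y)}{G_1(0)},\qquad x\in\mathcal E_0,\ y\in\mathcal E .
\]

Write $l=(l_0,l_1)$ for the restrictions of the functional $s\mapsto s^\top l$ to $\mathcal E_0$ and $\mathcal E$. Let $\sigma_\theta$ be the $l_0$-marginal of $\theta'\rho'$, and let $\chi,\chi'$ be the normalized $l_1$-marginals of $\rho,\rho'$. Uniqueness of Laplace transforms gives
\[
\theta\rho=\kappa\,\sigma_\theta\otimes\chi,\qquad \theta'\rho'=\sigma_\theta\otimes\chi'\qquad(\theta\in\Obs).
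\]
In both models, $\theta$ therefore equals $(d\sigma_\theta/d\sigma_1)(l_0)$ almost everywhere. So $\mu_a=(\pi_a\mu_a)/\pi_a$ is the same function $\psi_a(l_0)$ in both, and
\[
F_{\mu_a}(x+y)=F'_{\mu_a}(x+y)=\frac{\int\psi_a(l_0)\,e^{l_0(x)}\,\sigma_1(dl_0)}{\int e^{l_0(x)}\,\sigma_1(dl_0)} .
\]
The arguments $T_Z+T_W$ and $T'_Z+T'_W$ differ by an element of $\mathcal E$. Hence $\E[\mu_a(L,m_0)\mid M]$ is the same in both models, and Lemma~\ref{lem:diag} applies.

(b) By symmetry, suppose $b^\top T_Z$ is a continuous linear functional for some $b\neq0$. Put $H=((\Var L)^{-1}+J_Z+J_W)^{-1}$ and $T=T_Z+T_W$. Then $L\mid M\sim N(HT,H)$, and $M$ has density proportional to $e^{T^\top HT/2}$ with respect to $\Gamma_Z\otimes\Gamma_W$. With an independent $\xi\sim N(0,1)$, define
\[
L'=L+b\,(b^\top T_Z+\xi),\qquad H'=H+bb^\top .
\]
Then $L'\mid M\sim N(H'T_Z+HT_W,H')$. In the joint density of $(L',M)$, the two terms $\pm T_Z^\top HT_W$ in the exponent cancel. That density therefore has the form
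\[
f(l)\,f_Z(T_Z)\,f_W(T_W)\exp\big(l^\top T_Z+l^\top H'^{-1}HT_W\big)
\]
with positive factors. So $Z\perp W\mid L'$, and the conditional laws of each record are distinct for distinct $l$ and equivalent to its original noise law. Since $(L',M)$ is jointly Gaussian, regression on $L'$ writes each record as a linear function of $L'$ plus independent Gaussian noise. The properties just shown make the noises independent with full support and the loadings injective. By (ii), the loadings lie in the Cameron--Martin spaces. Thus $L'$ defines a Gaussian factor model for the same records.

Apply Lemma~\ref{lem:twin} with $R=\expit(b^\top L')$ and $N=L$. The first mechanism is a continuous function of $L'$. The second is a continuous function of $(L,M)$, because $b^\top T_Z$ is continuous and only $\xi$ is integrated out. Its effect is positive everywhere, since $\Var(R\mid L,M)>0$.
\end{proof}

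\subsection{Theorem 3. The threshold for token records}

\begin{proof}
(a) Take two models with the same observed law, and let $C$ bound the signal in both. They have the same weightings.

\emph{Observable tilts.} For $\lVert c\rVert\le1/2$, let $f_c(z)=\prod_j(1+c_j(z_j))>0$. Then $\E[f_c(Z)\mid L]=\prod_j(1+x_j)$, where $x_j=\E[c_j(Z_j)\mid L]$. We have $|x_j|\le1/2$, and centering gives $|x_j|\le\lVert c\rVert\,\lVert p_j(\cdot\mid L)-p_j\rVert_1$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,
\begin{equation}\label{eq:tilt}
\big|\log\E[f_c(Z)\mid L]-\phi_c(L)\big|\le C\lVert c\rVert^2 .
\end{equation}
The mean of $f_c(Z)$ is the same in both models. Therefore
\begin{equation}\label{eq:mgf}
\big|\log\E e^{\phi_c(L)}-\log\E'e^{\phi'_c(L')}\big|\le2C\lVert c\rVert^2 .
\end{equation}

\emph{Diffuse functions pass between models.} Call a sequence $(c^n)$ with $\lVert c^n\rVert\to0$ \emph{good} in a model if $\phi_{c^n}(L)$ converges in probability and $\sup_n\E e^{t\phi_{c^n}(L)}<\infty$ for every real $t$. Good sequences form a linear space by the Cauchy--Schwarz inequality. A sequence that defines a diffuse function is good.

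A sequence that is good in one model is good in the other. Indeed, \eqref{eq:mgf} applied to $tc^n$ transfers the moment bounds. Uniform integrability gives $\E\cosh(\phi_{c^n}-\phi_{c^r})\to1$ as $n,r\to\infty$. By \eqref{eq:mgf} applied to $\pm(c^n-c^r)$, the same holds in the second model. Since $\cosh x\ge1+x^2/2$, the sequence $\phi'_{c^n}(L')$ is Cauchy in $L^2$.

\emph{The tilts leave direct effects unchanged.} Let $(c^n)$ be good, with limits $\phi(L)$ and $\phi'(L')$. Let $g(z,w)$ be bounded, measurable and continuous in $z$, and let $\theta\in\Obs$. Write $P^n_l$ for the product measure whose $j$-th marginal is proportional to $(1+c^n_j)\,p_j(\cdot\mid l)$. Since $Z\perp W\mid L$,
\[
\E\big[f_{c^n}(Z)\,g(M)\,\theta(L,M)\big]=\E\Big[\E[f_{c^n}(Z)\mid L]\int g(z,W)\,\theta(L,z,W)\,P^n_L(dz)\Big].
\]
Each marginal of $P_l^n$ converges to $p_j(\cdot\mid l)$, so $P_l^n$ converges weakly to the law of $Z$ given $L=l$. By continuity in $z$, the inner integral converges boundedly to $\E[g\theta\mid L,W]$. By \eqref{eq:tilt} and uniform integrability, $\E[f_{c^n}(Z)\mid L]\to e^{\phi(L)}$ in $L^1$. The left side is observable by \eqref{eq:obs}. Hence
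\begin{equation}\label{eq:joint}
\E\big[e^{\phi(L)}g(M)\,\theta(L,M)\big]=\E'\big[e^{\phi'(L')}g(M)\,\theta'(L',M)\big].
\end{equation}

\emph{Matching the confounders.} Combine in one countable list the sequences that witness (Gen) in the first model and those that witness it in the second. Let $\Phi$ and $\Phi'$ be the lists of their limits in the two models. Up to null sets, $\sigma(\Phi)=\sigma(L)$ and $\sigma(\Phi')=\sigma(L')$. Equation \eqref{eq:joint} holds for every finite linear combination from the list. By uniqueness of Laplace transforms, the law of $(\Phi,M)$ weighted by $\theta$ equals the law of $(\Phi',M)$ weighted by $\theta'$.

The case $\theta=1$ shows that $(\Phi,M)$ and $(\Phi',M)$ have the same law. Each $\theta(L,M)$ is a function of $(\Phi,M)$, namely the density of its weighted law with respect to this common law. So it is the same function in both models. The same is then true of $\mu_a=(\pi_a\mu_a)/\pi_a$, and $\tau(M)=\E[\mu_1-\mu_0\mid M]$ agrees.

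(b) The signal is finite because $L$ is bounded and $\expit$ is Lipschitz.

\emph{Sufficiency.} Fix $\epsilon>0$ and take $c_j(x)=t_j(x-\E Z_j)$, with $|t_j|\le\epsilon$ and finitely many $t_j$ nonzero. Taylor's theorem and $\sum_j|\lambda_j|^2<\infty$ give, uniformly in $L$ and $(t_j)$,
\[
\phi_c(L)=a_c^\top(L-\E L)+O(\epsilon),\qquad a_c=\sum_jt_j\expit'(b_j)\lambda_j .
\]
The vectors $a_c$ form a convex set with support function $d\mapsto\epsilon\sum_j\expit'(b_j)|\lambda_j^\top d|$. This function is nonnegative on $\mathcal D$. It is infinite off $\mathcal D$, because the $b_j$ are bounded. It therefore dominates $d\mapsto a^\top d$ for every $a\in\mathcal D^\perp$, so each such $a$ lies in the closure of the set. Letting $\epsilon\to0$ shows that $a^\top(L-\E L)$ is diffuse. A basis of $\mathcal D^\perp$ thus gives diffuse functions that generate $\sigma(L_0)$.

\emph{Necessity.} Let $P_l$ be the token law with parameter $l$, let $l_0$ be the projection of $l$, and put $\psi(x)=\log(1+e^x)$. Then
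\[
\log\frac{dP_l}{dP_{l_0}}(z)=\sum_j\Big[\lambda_j^\top(l-l_0)z_j-\psi(b_j+\lambda_j^\top l)+\psi(b_j+\lambda_j^\top l_0)\Big].
\]
The $j$-th term is at most $2|\lambda_j^\top(l-l_0)|$ in absolute value, and $l-l_0\in\mathcal D$. So the series converges uniformly in $z$ and is continuous in $z$. It is also uniformly bounded for bounded $l$, since $d\mapsto\sum_j|\lambda_j^\top d|$ is a seminorm on the finite-dimensional space $\mathcal D$. By Bayes' rule, $\E[r(L)\mid L_0,Z=z]$ has a version continuous in $z$ for every bounded $r$. Moreover, the law of $L$ given $(L_0,Z)$ is equivalent to its law given $L_0$.

Some coordinate of $L$ is not a function of $L_0$. Rescale it to a variable $R\in[1/4,3/4]$, and apply Lemma~\ref{lem:twin} with $N=L_0$. Both mechanisms are functions of $(l,z)$ that are continuous in $z$. The second has a positive average effect, because $\Var(R\mid L_0,Z)>0$ with positive probability.
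\end{proof}

\subsection{Theorem 4. Minimax error for finite records}

\begin{proof}
\emph{The models compatible with $\Sigma$.} After each record is whitened in canonical coordinates, $\Sigma$ is the identity except for $k$ blocks $\left(\begin{smallmatrix}1&\rho_i\\\rho_i&1\end{smallmatrix}\right)$. Hence
\[
(\Sigma^{-1})_{ZW}=-\Theta_ZK\Theta_W^\top,\qquad (\Sigma^{-1})_{ZZ}\preceq c_0^{-1}\Sigma_{ZZ}^{-1}.
\]
Write $L=B_ZZ+B_WW+\zeta$, where $\zeta\sim N(0,I)$ is independent of $M$. Up to a constant, the joint log density is $-\frac12m^\top\Sigma^{-1}m-\frac12|l-B_Zz-B_Ww|^2$. So $Z\perp W\mid L$ exactly when $B_Z^\top B_W=\Theta_ZK\Theta_W^\top$. The right side has rank $k$, so this is equivalent to
\begin{equation}\label{eq:posterior}
L=U_ZC_Z+U_WC_W+\zeta,\qquad U_Z^\top U_W=K,
\end{equation}
for $k\times k$ matrices $U_Z,U_W$. In $\mathcal P$ their norms are bounded, since $\E|L|^2\le C_0$ and $\Var(C_Z,C_W)\succeq c_0I$. Note that $U_WK^{-1}U_Z^\top=I$.

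(a) \emph{Bias.} The derivative of the joint log density in $z$ along $v_{Z,i}$ is $-\Zt_i+\zeta^\top U_Ze_i$. Let $X$ be $A$ or $Y-\tau A$. In both cases $\E[X\mid L,M]$ is square integrable and $1$-Lipschitz in each record. Gaussian integration by parts gives
\[
\big|\E[X\Zt_i]-\E[X\zeta]^\top U_Ze_i\big|\le\lVert v_{Z,i}\rVert\le\omega,
\]
and likewise for $\Wt_i$. Put $a=\E[A\zeta]$, which is bounded. Since $\E[(Y-\tau A)\zeta]=\beta$,
\begin{equation}\label{eq:stein}
\E[A\Wt]=U_W^\top a+O(\omega),\qquad \E[A\Zt]=U_Z^\top a+O(\omega),\qquad \E[(Y-\tau A)\Zt]=U_Z^\top\beta+O(\omega).
\end{equation}
The exact residuals $r_A=A-\E[A\mid M]$ and $r_Y=Y-\E[Y\mid M]$ satisfy $r_Y-\tau r_A=\beta^\top\zeta+e$. Thus
\begin{equation}\label{eq:resid}
\E[r_A(r_Y-\tau r_A)]=a^\top\beta,\qquad \E r_A^2\ge C_0^{-1}+|a|^2 .
\end{equation}
The second relation applies Bessel's inequality to $\E[A\mid L,M]-\E[A\mid M]$ and the orthonormal coordinates of $\zeta$.

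\emph{Noise.} The constraint in \eqref{eq:edit} and the Cauchy--Schwarz inequality give $v^\top\Sigma_{ZZ}^{-1}v\ge1$, so $\omega\ge n^{-1/2}$. Each proxy is centered Gaussian with variance at most $n\omega^2/c_0$. By the fourth-moment bounds, every average in \eqref{eq:est} has standard deviation $O(\omega)$. The averages of fitted residual products have bias at most $\delta^2$, because exact residuals are orthogonal to functions of $M$.

Put $\Delta=\omega+\delta^2$. By Chebyshev's inequality, with probability at least $1-\eta$ all averages are within $O(\Delta)$ of their targets. Subtract $\tau$ from \eqref{eq:est} and use \eqref{eq:stein} and \eqref{eq:resid}. For $\Delta\le1$, the numerator becomes $a^\top\beta-a^\top\beta+O(\Delta)$, and the denominator is at least $C_0^{-1}-O(\Delta)$. This proves the bound when $\Delta$ is below a small constant. Otherwise it follows from the truncation.

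(b) \emph{Duality.} By symmetry, assume $\omega_Z\ge\omega/2$. Let $N(v)$ be the norm minimized in \eqref{eq:edit}, and let $q(x)=\min\{N(v):\Theta_Z^\top v=x\}$ be the quotient norm on $\R^k$. Choose $i$ with $q(e_i)=\omega_Z$. The Hahn--Banach theorem gives $b_0$ with $b_0^\top e_i=\omega_Z$ and $|b_0^\top x|\le q(x)$ for all $x$. Since $|b_0|\ge\omega_Z$, the unit vector $b=b_0/|b_0|$ satisfies $|\omega_Zb^\top\Theta_Z^\top v|\le N(v)$ for all $v$. The dual ball of a sum of two norms is the sum of their dual balls. Therefore
\[
\omega_Z\,b^\top C_Z=g_1^\top Z+g_2^\top Z,\qquad \sup_{\lVert v\rVert\le1}g_1^\top v\le1,\qquad \E(g_2^\top Z)^2\le1/n .
\]

\emph{Two confounders.} Put
\[
s=\tfrac14\min(1,\omega_Z),\qquad \kappa=s/\omega_Z\le\tfrac14,\qquad d=K^{-1/2}b,\qquad \epsilon=s/|d|^2,\qquad \sigma^2=s|d|^2 .
\]
The length $|d|$ is bounded above and below in terms of $c_0$. Let $\xi,\xi_1,\xi_2$ be standard normal variables, independent of each other and of $(M,\zeta)$. Define
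\[
L=K^{1/2}(C_Z+C_W)+\zeta,\qquad L'=L+d\,(\epsilon\,b^\top C_Z+\sqrt\epsilon\,\xi).
\]
The vector $L$ satisfies \eqref{eq:posterior}. With $H=I+\epsilon dd^\top$, we have $L'\mid M\sim N(HK^{1/2}C_Z+K^{1/2}C_W,H)$. So $H^{-1/2}L'$ satisfies \eqref{eq:posterior} too.

\emph{Two models.} The first model has confounder $H^{-1/2}L'$, with $A=d^\top L'+\xi_1$ and $Y=d^\top L'+\xi_2$. It has $\tau=0$ and no direct effects. Note that
\[
d^\top L'=d^\top L+\kappa g_1^\top Z+\kappa g_2^\top Z+\sigma\xi .
\]
The second model deletes the term $\kappa g_2^\top Z$ from both $A$ and $Y$, and has confounder $L$. With $\tau_1=\sigma^2/(1+\sigma^2)$, it satisfies
\[
Y=\tau_1A+(1-\tau_1)(d^\top L+\kappa g_1^\top Z)+e,\qquad e=(1-\tau_1)\sigma\xi+\xi_2-\tau_1\xi_1 .
\]
The error $e$ is uncorrelated with $\sigma\xi+\xi_1$, so it is independent of $(A,L,M)$. The direct effects are $1$-Lipschitz. In both models $\Var(A\mid\text{confounder},M)\ge1$, and all coefficients and moments that define $\mathcal P$ are bounded in terms of $(k,c_0)$. Both therefore lie in $\mathcal P$, and their effects differ by $\tau_1\ge2c\min(1,\omega)$ for some $c=c(c_0)>0$.

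\emph{Indistinguishability.} Given $M$, the pair $(A,Y)$ is Gaussian in both models, with a common covariance that dominates $I$. The two means differ by $\kappa g_2^\top Z\,(1,1)$. The Kullback--Leibler divergence between the laws of $n$ units is thus at most $n\kappa^2\E(g_2^\top Z)^2\le1/16$. By Pinsker's inequality, their total variation distance is below $1/3$. Every estimator therefore errs by at least $\tau_1/2$ with probability at least $1/3$ under one of the two models.
\end{proof}

\end{document}
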